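# Online Beam Rounding under Smooth Traffic: The Critical Rate Depends on the Parity of the Context Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mmWave base station that follows a fractional beam plan must activate exactly $m$ of its $M$ beams in each of $T$ slots. Rounding each slot afresh lets a vehicle type's cumulative exposure to a beam drift from the plan by order $\sqrt T$. We ask how small the drift can be kept for all types, beams and times together. We assume that traffic intensities are $\alpha$-Hölder on $[0,1]^d$, that $M\le T$, and that traffic and plans do not depend on the rounding's random choices. For $\alpha\ge d/2$ we determine the optimal expected drift of online rules up to constants. It is $\sqrt{\log T}$ for $\alpha>d/2$. At the critical smoothness $\alpha=d/2$, it is $\log T$ for even $d$ and $(\log T)^{3/2}$ for odd $d$, and these two lower bounds hold even when the whole future is known. For $\alpha<d/2$ we obtain the rate $T^{1/2-\alpha/d}$ up to a factor $\sqrt{\log T}$. The algorithm uses no information about blockage.

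## 1. Introduction

Directional mmWave links are easily blocked, and a base station (mmBS) can form only a few beams at once. The BPG scheme of Li, Zhou, Zhang, Jiao and Li [1] observes the traffic pattern over a space of vehicle contexts. It computes a selection probability for each beam and obtains $m$ beams by dependent rounding [2]. Its quality requirement is that the sum of blockage-free probabilities, weighted by the selection probabilities, reach a threshold for every context present.

However, vehicles are served by the beams actually chosen. Suppose that a plan splits time evenly between two beams, each good for a different vehicle type. Under fresh rounding the difference in airtime is a random walk, so one type falls behind by order $\sqrt T$. Alternating the beams repairs this when traffic is constant. When traffic changes, every type weights the slots differently, and one schedule must suit a continuum of types.

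This leads to our question. *How closely can one sequence of beam sets deliver a fractional plan to every vehicle type at every time?* We study it for Hölder-smooth traffic and for inputs that do not react to the rounding. Our contributions are the following.

**First**, we design an online rule, Pattern-Balanced Rounding (PBR), which has exact marginals and reads only the traffic and the plan. For $M\le T$ it achieves the upper bounds in Table 1.

**Second**, we prove the lower bounds in Table 1. The two critical cases are the main contribution. They show that Lipschitz traffic over two coordinates, such as direction and speed, costs $\Theta(\log T)$, whereas $\frac12$-Hölder traffic over one coordinate costs $\Theta((\log T)^{3/2})$.

**Third**, we show that foresight helps when only the final time matters. For two beams, odd $d$ and $\alpha=d/2$, online rules still need order $(\log T)^{3/2}$, while an offline schedule achieves $O(\log T)$.

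*Table 1: Worst-case expected drift for $M\le T$. Constants depend on $d$ and $\alpha$.*

| Smoothness | PBR | Lower bound | Lower bound holds for |
|---|---|---|---|
| $\alpha>d/2$ | $\sqrt{\log T}$ | $\sqrt{\log T}$ | online rules |
| $\alpha=d/2$, $d$ even | $\log T$ | $\log T$ | all schedules |
| $\alpha=d/2$, $d$ odd | $(\log T)^{3/2}$ | $(\log T)^{3/2}$ | all schedules |
| $\alpha<d/2$ | $T^{1/2-\alpha/d}\sqrt{\log T}$ | $T^{1/2-\alpha/d}$ | all schedules |

Sec. 2 discusses earlier work and Sec. 3 defines the model. Sec. 4 presents and analyzes PBR, Sec. 5 proves the lower bounds, and Sec. 6 concludes.

## 2. Related Work

**Dependent rounding.** The analysis in [1] measures violation through the selection probabilities, so rounding error does not appear in it. Tracking a fractional plan with scalar weights is the chairman assignment problem [3][4], and online dependent rounding is studied in [5]. Our weights are functions of the context. We use the bit-by-bit rounding of Lovász, Spencer and Vesztergombi [6], with the usual pairing that preserves cardinality (see [7]).

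**Online vector balancing.** Following [8], Kulkarni, Reis and Rothvoss [9] showed that an oblivious sequence of Euclidean unit vectors can be signed online with $O(1)$-subgaussian prefix sums. Aden-Ali [10] achieved this in linear time, and PBR calls his algorithm. Wavelets were used for online discrepancy in [11], and Hilbert space features in [12]. Controlling the signs together with the features, in order to handle an approximation residual, also appears in [13]. Our upper bound combines these ideas.

The lower bound available from this literature is the $\Omega(\sqrt{\log T})$ of [9], which we reuse for $\alpha>d/2$. At $\alpha=d/2$ we exceed it by a factor $\sqrt{\log T}$ or $\log T$, without assuming that the rule is online. Luo and Xu [14] study a different problem on functions, the offline balancing of fractional Brownian paths.

**Lower bounds from small-ball estimates.** The closest work in method is Wengiel's solution of Tusnády's problem [15], which follows a planar $(\log N)^{3/2}$ bound credited there to Wei. It passes from a small-ball estimate to hereditary discrepancy through [6]. It tests against Riesz products, in the tradition of Halász [16], built from Walsh functions with vanishing moments. We use these ingredients too. Those results concern indicators of boxes, which are not Hölder.

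For $d=1$ our hard input is a discrete relative of the Brownian sheet, whose small-ball rate was found by Talagrand [17]. Our additional tool is a potential that optimizes a Riesz product separately in every subcube. It treats bounded inputs in every dimension and gives both critical rates.

## 3. Problem Model

Contexts lie in $[0,1]^d$, and $\|\cdot\|_\infty$ is the supremum over this cube. Fix $\alpha>0$ and put $r=\lceil\alpha\rceil$. Let $\mathcal H$ consist of the functions on $\mathbb R^d$ such that

- all partial derivatives of orders $0,\dots,r-1$ are bounded by $1$, and
- those of order $r-1$ are Hölder with exponent $\alpha-r+1$ and constant $1$.

Thus $\alpha=1$ means Lipschitz. Let $\mathcal H_0\subset\mathcal H$ consist of the functions that vanish outside $(0,1)^d$. Constants $c,C>0$ depend only on $d$ and $\alpha$.

Let $1\le m<M$ and $T\ge2$. In slot $t$ the mmBS sees a *traffic pattern* $\xi_t\in\mathcal H$ with values in $[0,1]$, and a *plan* $p^t\in[0,1]^M$ with $\sum_ip_i^t=m$. It then chooses $I_t\subseteq[M]$ with $|I_t|=m$.

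The sequence $(\xi_t,p^t)_{t\le T}$ is the *input*. It is fixed in advance and revealed slot by slot. An *online rule* knows $T$ and may randomize. A *schedule* is any sequence $(I_t)$, possibly chosen with knowledge of the whole input.

The pattern $\xi_t$ is a continuum version of the arrival distribution in [1]. Its smoothness is our assumption, since [1] places its Hölder condition on the similarity of contexts instead. For $\alpha\le1$, any finite group of vehicles $x_1,\dots,x_N$ gives the admissible pattern $N^{-1}\sum_j(1-\|x-x_j\|^\alpha)^+$.

The *exposure error* and the *drift* are
$$
E_i^t(x)=\sum_{s\le t}\xi_s(x)\big(\mathbb 1(i\in I_s)-p_i^s\big),\qquad D=\max_{t\le T}\max_{i\le M}\|E_i^t\|_\infty .
$$

Let $u_i(x)\in[0,1]$ be the unknown stationary probability that beam $i$ is unblocked in context $x$. A plan is *feasible* for the threshold $\rho$ if $\sum_ip_i^tu_i(x)\ge\rho$ whenever $\xi_t(x)>0$. The worst-type violation of the chosen beams is
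$$
V=\max_{t\le T}\sup_x\Big[\sum_{s\le t}\xi_s(x)\Big(\rho-\sum_{i\in I_s}u_i(x)\Big)\Big]^+ .
$$
For a feasible plan, the sum in brackets is at most $-\sum_iu_i(x)E_i^t(x)$. Hence
$$
V\le MD. \tag{1}
$$

Finally, define
$$
\omega(T)=\begin{cases}1,&\alpha>d/2,\\ \sqrt{\log T},&\alpha=d/2,\ d\text{ even},\\ \log T,&\alpha=d/2,\ d\text{ odd},\\ T^{1/2-\alpha/d},&\alpha<d/2.\end{cases}
$$

## 4. An Online Rounding Algorithm

### 4.1. Algorithm Design Challenges

The first challenge is *how to control a continuum of types with one sign per decision*. We describe each pattern by its wavelet coefficients and balance the coefficient vectors with the following result.

**Theorem A** ([10, Theorem 1]). *There is an online algorithm, the triplet walk, with the following property. For any fixed sequence of vectors of Euclidean norm at most $1$, it chooses random signs such that every signed prefix sum equals a sum of three possibly dependent standard Gaussian vectors.*

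The second challenge is *how to share the unit norm among the scales*. At $\alpha=d/2$ there are about $\log T$ relevant scales, and the squared coefficients at each scale sum to $O(1)$. For even $d$, $\alpha$ is an integer, and bounded derivatives of order $\alpha$ force the total over all scales to be $O(1)$. For odd $d$, a pattern can use every scale fully. This is the source of the parity effect.

The third challenge is *how to obtain exactly $m$ beams with the right marginals*. We round one binary digit at a time and move mass between pairs of beams. Each digit has its own walk, so no walk influences its own input.

### 4.2. Algorithm Design

Lemma 1 below gives a feature map $\Psi$ from $\mathcal H$ into a finite-dimensional Euclidean unit ball. We write $e_i$ and $e_t$ for standard basis vectors of $\mathbb R^M$ and $\mathbb R^T$. DRA is the dependent rounding of [2]. It maps a vector in $[0,1]^M$ with integer sum to a random $0/1$ vector with that sum and that mean.

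**Algorithm 1: Pattern-Balanced Rounding (PBR)**

1. Set $K=\lceil\log_2T\rceil$. Start independent triplet walks $W_1,\dots,W_K$, and draw independent fair signs $\zeta_1,\dots,\zeta_K$.
2. In each slot $t$:
   - Set $q=2^{-K}\big(\lfloor2^Kp^t\rfloor+\mathrm{DRA}(2^Kp^t-\lfloor2^Kp^t\rfloor)\big)$.
   - For $\ell=K,\dots,1$, pair up, in index order, the beams $i$ for which $2^\ell q_i$ is odd. For each pair $(i,i')$:
     - feed $\frac12(e_i-e_{i'})\otimes(\Psi(\xi_t),e_t)$ to $W_\ell$ and receive a sign $\varepsilon$;
     - add $\zeta_\ell\,\varepsilon\,2^{-\ell}(e_i-e_{i'})$ to $q$.
   - Output $I_t=\{i:q_i=1\}$.

### 4.3. Drift Analysis

**Theorem 1.** *On every fixed input, PBR chooses exactly $m$ beams per slot, satisfies $\Pr(i\in I_t)=p_i^t$, and has*
$$
\mathbb E D\le C\,\omega(T)\sqrt{\log(MT)} .
$$
*If the plan is feasible, then $\mathbb EV\le CM\omega(T)\sqrt{\log(MT)}$.*

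We first construct the features.

**Lemma 1.** *There are a map $\Psi:\mathcal H\to\mathbb R^{n}$ with $n\le CT$, and vectors $\theta_x\in\mathbb R^n$, such that for all $f\in\mathcal H$ and $x\in[0,1]^d$,*
$$
\|\Psi(f)\|_2\le1,\qquad\|\theta_x\|_2\le C\omega(T),\qquad|f(x)-\langle\theta_x,\Psi(f)\rangle|\le CT^{-\alpha/d}.
$$

*Proof.* Multiply $f$ by a fixed smooth cutoff that equals $1$ on $[0,1]^d$ and is supported in $[-1,2]^d$. Expand the product as $\sum_{j\ge0}\sum_{\lambda\in\Lambda_j}c_\lambda(f)\psi_\lambda$ in compactly supported Daubechies wavelets of regularity greater than $r+1$. We use the normalization $\psi(2^jx-z)$ and include the scaling functions at level $0$. The set $\Lambda_j$ indexes the functions of level $j$ whose support meets $[-1,2]^d$.

The standard estimates [18] are
$$
|\Lambda_j|\le C2^{jd},\qquad\sum_{\lambda\in\Lambda_j}|\psi_\lambda(x)|\le C,\qquad|c_\lambda(f)|\le C2^{-j\alpha}. \tag{2}
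$$
If $\alpha$ is an integer, the product is bounded in the Sobolev space $H^\alpha$. The wavelet characterization of that space [18] gives
$$
\sum_j2^{j(2\alpha-d)}\sum_{\lambda\in\Lambda_j}c_\lambda(f)^2\le C. \tag{3}
$$

Put $J=\lceil(\log_2T)/d\rceil$ and $\nu=d/2-\alpha$. In the four cases defining $\omega$, in order, take
$$
s_j=2^{j\nu/2},\qquad s_j=1,\qquad s_j=\sqrt{J+1},\qquad s_j=2^{(j+J)\nu/2}.
$$
By (2), $\sum_{\lambda\in\Lambda_j}c_\lambda^2\le C2^{2j\nu}$. Using (3) in the second case, we obtain in all four cases
$$
\sum_{j\le J}s_j^{-2}\sum_{\lambda\in\Lambda_j}c_\lambda^2\le C_0^2,\qquad\sum_{j\le J}s_j^2\le C\omega(T)^2
$$
for a constant $C_0$. For $j\le J$ and $\lambda\in\Lambda_j$, set $\Psi(f)_\lambda=c_\lambda(f)/(C_0s_j)$ and $(\theta_x)_\lambda=C_0s_j\psi_\lambda(x)$. The two norm bounds follow. By (2), the omitted levels contribute at most $C2^{-J\alpha}\le CT^{-\alpha/d}$. □

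*Proof of Theorem 1.* Before stage $\ell$, the vector $2^\ell q$ is integral and has the even sum $2^\ell m$. Its odd coordinates can therefore be paired. The stage makes them even, preserves the sum, and keeps $q$ in $[0,1]^M$. Hence $|I_t|=m$. Each vector fed to a walk has norm at most $1$.

Condition on all randomness of DRA and of the stages above $\ell$. The entire input sequence of $W_\ell$ is then fixed, so Theorem A applies. The sign $\zeta_\ell$ is independent of the input and output of $W_\ell$. Thus each update has mean zero, and the marginals are exact.

Define the deterministic vector $h_x\in\mathbb R^T$ by $h_x(s)=\xi_s(x)-\langle\theta_x,\Psi(\xi_s)\rangle$. Its norm is at most $CT^{1/2-\alpha/d}\le C\omega(T)$. Let $Z_\ell^t$ be the signed sum of the vectors fed to $W_\ell$ through slot $t$. Stage $\ell$ contributes exactly
$$
\zeta_\ell\,2^{1-\ell}\,\big\langle Z_\ell^t,\ e_i\otimes(\theta_x,h_x)\big\rangle
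$$
to $E_i^t(x)$. Under the conditioning, the inner product is a sum of three centered Gaussians, each with standard deviation at most $C\omega(T)$. The DRA steps contribute at most $T2^{-K}\le1$. Minkowski's inequality now gives, for every $a\ge1$,
$$
\big(\mathbb E|E_i^t(x)|^a\big)^{1/a}\le C\omega(T)\sqrt a. \tag{4}
$$

We also have $|E_i^t(x)-E_i^t(x')|\le CT\|x-x'\|^{\min(\alpha,1)}$. So $D$ is within $1$ of a maximum over $N\le(MT)^C$ triples $(t,i,x)$. By (4), that maximum has expectation at most $N^{1/a}C\omega(T)\sqrt a$. Take $a=\lceil\log N\rceil$. The bound on $V$ follows from (1). □

## 5. Performance Limits

**Theorem 2.** *Let $1\le m<M$, and let $T$ be sufficiently large in terms of $d$ and $\alpha$.*

*(a) If $\alpha=d/2$, there is an input on which every schedule has $D\ge c\log T$ for even $d$, and $D\ge c(\log T)^{3/2}$ for odd $d$.*

*(b) If $\alpha>d/2$, every online rule has an input with $\mathbb ED\ge c\sqrt{\log T}$.*

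*(c) If $\alpha<d/2$, there is an input on which every schedule has $D\ge cT^{1/2-\alpha/d}$.*

*For $M=2$ and $m=1$, the same bounds hold for $V$, with $\rho=1/2$, suitable smooth $u_1,u_2$, and a feasible plan.*

**Theorem 3.** *Let $\alpha=d/2$, $M=2$, $m=1$, and let $T$ be sufficiently large. Every online rule has an input with $\mathbb E\|E_1^T\|_\infty\ge c\,\omega(T)\sqrt{\log T}$. Every input has a schedule with $\|E_1^T\|_\infty\le C\log T$.*

In Secs. 5.1 and 5.2 we assume $\alpha=d/2$. We construct a potential that is small whenever the error is small, but is then very likely to increase.

### 5.1. A Potential on Subcubes

Let $\tau$ be the product of the first $r+1$ Rademacher functions on $[0,1)$. It equals $+1$ on the first dyadic interval of length $2^{-r-1}$ and $-1$ on the second. It is orthogonal to polynomials of degree at most $r$, because these expand into products of at most $r$ Rademacher functions.

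Put $b=(r+1)2^{r+1}$ and $B=b^d\ge8$. Let $\beta$ be the B-spline of degree $r$ with knots $0,1/b,\dots,(r+1)/b$ and integral $1$. Define
$$
\varphi(x)=\tfrac12\big(\beta(x_1)-\beta(x_1-2^{-r-1})\big)\prod_{i=2}^d\beta(x_i).
$$
This function vanishes outside $(0,1)^d$ and has bounded weak derivatives up to order $r$. On each grid cube of side $1/b$, it is a polynomial of degree at most $r$ in each variable. Moreover,
$$
\int\varphi=0,\qquad\int\tau(x_1)\varphi(x)\,dx=1. \tag{5}
$$

Let $k=\lfloor\frac12\log_BT\rfloor$. Let $\mathcal Q$ be the tree of $b$-adic subcubes of levels $0,\dots,k-1$, with root $Q_0=[0,1)^d$. A cube $Q$ of level $j$ has volume $|Q|=B^{-j}$. We write $\operatorname{avg}_{Q'}$ for the average over its $B$ children. Let $\varphi_Q$ be the copy of $\varphi$ on $Q$, with unchanged height. The copy of $\tau(x_1)$ on $Q$ is constant on each child $Q'$, and we call its value there $\tau_{Q'}$.

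For $a\in\mathbb R^{\mathcal Q}$ put $F_a=\sum_Qa_Q\varphi_Q$. For $\gamma\in[-1,1]^{\mathcal Q}$ define probability measures recursively. On cubes of level $k$, let $\mu_Q$ be uniform. On $Q\in\mathcal Q$, let
$$
\mu_Q=\operatorname{avg}_{Q'}(1+\gamma_Q\tau_{Q'})\,\mu_{Q'} .
$$

**Lemma 2.** $\displaystyle\int F_a\,d\mu_{Q_0}=\sum_{R\in\mathcal Q}\mu_{Q_0}(R)\,\gamma_Ra_R$.

*Proof.* We claim that $\mu_Q$ and the uniform distribution on $Q$ agree on polynomials of degree at most $r$ in each variable. This is trivial at level $k$. Suppose that it holds for the children of $Q$. Then a function that is such a polynomial on each child has the same integral under $\mu_Q$ as under the uniform distribution reweighted by $1+\gamma_Q\tau_{Q'}$.

For a single polynomial on $Q$, the orthogonality of $\tau$ proves the claim. For $\varphi_Q$, (5) gives $\int\varphi_Q\,d\mu_Q=\gamma_Q$. Finally, the restriction of $\mu_{Q_0}$ to $R$ is $\mu_{Q_0}(R)\mu_R$. □

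For a parameter $\sigma>0$, let $g$ be the Huber function
$$
g(z)=\max_{|\gamma|\le1}\Big(\gamma z-\frac{\sigma\gamma^2}2\Big)=\begin{cases}z^2/(2\sigma),&|z|\le\sigma,\\ |z|-\sigma/2,&|z|>\sigma.\end{cases}
$$
Set $S_Q=0$ at level $k$. For $Q\in\mathcal Q$ define
$$
z_Q=a_Q+\operatorname{avg}_{Q'}\tau_{Q'}S_{Q'},\qquad S_Q=\operatorname{avg}_{Q'}S_{Q'}+g(z_Q). \tag{6}
$$
Equivalently,
$$
S_Q=\max_{|\gamma|\le1}\Big[\gamma a_Q-\frac{\sigma\gamma^2}2+\operatorname{avg}_{Q'}(1+\gamma\tau_{Q'})S_{Q'}\Big], \tag{7}
$$
and the maximizer is $\gamma_Q=g'(z_Q)$. From now on the measures $\mu_Q$ are built from these maximizers. Our potential is
$$
\Phi(a)=\sum_{Q\in\mathcal Q}S_Q(a).
$$

For an increment $w\in\mathbb R^{\mathcal Q}$, with $z,\gamma,\mu$ evaluated at $a$, define
$$
L_Q(w)=\sum_{R\in\mathcal Q,\,R\subseteq Q}\mu_Q(R)\gamma_Rw_R,\qquad Y_Q(w)=w_Q+\operatorname{avg}_{Q'}\tau_{Q'}L_{Q'}(w).
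$$
Call $Q$ *calm* if $|z_Q|\le\sigma/2$.

**Lemma 3.** *For all $a$ and $w$:*

*(i) $\sum_Q|Q|\,g(z_Q)\le\|F_a\|_\infty$ and $0\le\Phi(a)\le\sqrt T\,\|F_a\|_\infty$.*

*(ii) There are numbers $\ell_R\in[-2,2]$, not depending on $w$, such that*
$$
\Phi(a+w)-\Phi(a)\ge\sum_R\ell_Rw_R+\Gamma(w),\qquad\Gamma(w)=\frac1{2\sigma}\sum_{Q\text{ calm}}\min\Big\{Y_Q(w)^2,\frac{\sigma^2}4\Big\}.
$$

*Proof.* (i) Unfolding (7) and applying Lemma 2 gives
$$
S_{Q_0}=\sum_R\mu_{Q_0}(R)\Big(\gamma_Ra_R-\frac{\sigma\gamma_R^2}2\Big)\le\|F_a\|_\infty .
$$
Unfolding (6) gives $S_Q=|Q|^{-1}\sum_{R\subseteq Q}|R|\,g(z_R)\ge0$. For $Q=Q_0$ this is the first assertion. It also shows that level $j$ contributes at most $B^jS_{Q_0}$ to $\Phi$. Since $\sum_{j<k}B^j\le\sqrt T$, the second assertion follows.

(ii) Write $Y_Q=Y_Q(w)$ and put $\Gamma_Q=g(z_Q+Y_Q)-g(z_Q)-\gamma_QY_Q$. By convexity, $\Gamma_Q\ge0$. We prove from the leaves upward that
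$$
S_Q(a+w)\ge S_Q(a)+L_Q(w)+\Gamma_Q. \tag{8}
$$
The right side of (7) is nondecreasing in each $S_{Q'}$. Substituting $S_{Q'}(a+w)\ge S_{Q'}(a)+L_{Q'}(w)$ therefore yields
$$
S_Q(a+w)\ge\operatorname{avg}_{Q'}\big(S_{Q'}(a)+L_{Q'}(w)\big)+g(z_Q+Y_Q).
$$
This is (8), because $L_Q=\operatorname{avg}_{Q'}L_{Q'}+\gamma_QY_Q$.

Now sum (8) over $Q$. The coefficient of $w_R$ is $\ell_R=\gamma_R\sum_{Q\supseteq R}\mu_Q(R)$, and $|\ell_R|\le\sum_{i\ge0}(2/B)^i\le2$. For calm $Q$, we have $\Gamma_Q=Y_Q^2/(2\sigma)$ when $|Y_Q|\le\sigma/2$. By convexity, $\Gamma_Q\ge\sigma/8$ when $|Y_Q|>\sigma/2$. □

### 5.2. Hard Traffic

Let $(\eta_Q)$ be independent fair signs. Define a random vector $v\in\mathbb R^{\mathcal Q}$ and a number $G$ as follows.

- For odd $d$, put $v_Q=\eta_Q|Q|^{1/2}$ for all $Q$, and $G=\sqrt k$.
- For even $d$, choose a uniform level $j\in\{0,\dots,k-1\}$. Put $v_Q=\eta_Q|Q|^{1/2}$ on that level and $v_Q=0$ elsewhere, and put $G=1$.

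In both cases $\sum_Qv_Q^2=G^2$.

There is a constant $c_0>0$ such that $c_0F_v\in\mathcal H_0$ always. To see this, note that $|Q|^{1/2}=b^{-j\alpha}$ at level $j$. The derivatives of order $s\le r$ of the level-$j$ part of $F_v$ are therefore bounded by $Cb^{j(s-\alpha)}$. For even $d$ we have $\alpha=r$, and this suffices.

For odd $d$ we have $\alpha=r-\frac12$. The bounds for $s\le r-1$ are summable over $j$. A derivative of order $r-1$ changes between $x$ and $x'$ by at most
$$
C\sum_j\min\{b^{-j/2},\,b^{j/2}\|x-x'\|\}\le C\|x-x'\|^{1/2}.
$$

Fix the parameters
$$
\delta=\frac{e^{-8}}{48},\qquad A=\frac{2\pi}{\delta^2},\qquad\sigma=\frac GA,\qquad H=\frac{\delta k\sigma}{16}.
$$
Then $H$ has order $kG$, which is the order of $\omega(T)\sqrt{\log T}$.

**Lemma 4.** *Let $U$ be uniform on $[-1,1]$ and independent of $v$. For sufficiently large $T$, every $a$ with $\|F_a\|_\infty\le H$ satisfies*
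$$
\mathbb E\exp\Big(-\frac{\Phi(a+Uv)-\Phi(a)}G\Big)\le\frac14 .
$$

*Proof.* A cube that is not calm has $g(z_Q)\ge\sigma/8$. By Lemma 3(i), the volumes of these cubes sum to at most $8H/\sigma=\delta k/2$. We claim that, outside an event of probability at most $2\delta$ that depends only on $v$,
$$
\Gamma(Uv)\ge AGU^2/16. \tag{9}
$$

*Even $d$.* At most $\delta k$ levels have calm volume below $1/2$. Since $\sigma$ is constant, for large $k$ at most $\delta k$ levels have $B^{-j}>\sigma^2/4$. Suppose that the chosen level is of neither kind. All finer coordinates of $v$ vanish, so $Y_Q(Uv)=Uv_Q$ on this level. Hence $\Gamma(Uv)\ge U^2/(4\sigma)$, which implies (9).

*Odd $d$.* The quantity $Y_Q(v)-v_Q$ depends only on signs at strictly finer levels. Let $X_Q$ indicate that $\eta_Q$ equals its sign, with $\operatorname{sgn}0=1$. Revealing the levels from finest to coarsest shows that the $X_Q$ are independent fair bits. If $X_Q=1$, then $Y_Q(v)^2\ge|Q|$. For large $k$ we have $\sigma\ge2$, and so
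$$
\Gamma(Uv)\ge\frac{U^2}{2\sigma}\sum_{Q\text{ calm}}|Q|X_Q .
$$
The sum has mean at least $k/4$ and variance at most $\frac14\sum_jB^{-j}\le\frac12$. By Chebyshev's inequality, it is below $k/8$ with probability at most $32/k^2\le2\delta$. Since $k/\sigma=AG$, (9) follows.

In both cases,
$$
\mathbb Ee^{-2\Gamma(Uv)/G}\le2\delta+\mathbb Ee^{-AU^2/8}\le2\delta+\sqrt{2\pi/A}=3\delta .
$$
Given $U$, and given the level if $d$ is even, $U\sum_R\ell_Rv_R$ is a Rademacher sum of variance at most $4G^2$. Thus $\mathbb E\exp(-2U\sum_R\ell_Rv_R/G)\le e^8$. By Lemma 3(ii) and the Cauchy–Schwarz inequality, the expectation in the lemma is at most $(3\delta e^8)^{1/2}=1/4$. □

**Lemma 5.** *Let $\alpha=d/2$ and let $T$ be sufficiently large. There are $f_1,\dots,f_T\in\mathcal H_0$ such that all signs $\varepsilon_1,\dots,\varepsilon_T$ satisfy*
$$
\max_{t\le T}\Big\|\sum_{s\le t}\varepsilon_sf_s\Big\|_\infty>c_0H .
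$$

*Proof.* Take independent copies $(U_t,v^t)$ of $(U,v)$ and put $a^t=\sum_{s\le t}U_sv^s$. Let $\mathcal A_t$ be the event that $\|F_{a^s}\|_\infty\le H$ for all $s\le t$. Since $\Phi(0)=0$, Lemma 4 and induction give
$$
\mathbb E\big[\mathbb 1(\mathcal A_t)\,e^{-\Phi(a^t)/G}\big]\le4^{-t}.
$$
On $\mathcal A_T$, Lemma 3(i) gives $\Phi(a^T)/G\le\sqrt TH/G\le k\sqrt T$. Therefore $\Pr(\mathcal A_T)\le4^{-T}e^{k\sqrt T}$.

Now let $p_1,\dots,p_T$ be independent and uniform on $[0,1]$, independent of the $v^t$. Call $y\in\{0,1\}^T$ *successful* if
$$
\Big\|\sum_{s\le t}(y_s-p_s)F_{v^s}\Big\|_\infty\le H\quad\text{for all }t\le T.
$$
For an independent uniform $y$, the vector $y-p$ is uniform on $[-1,1]^T$. The expected number of successful $y$ is thus
$$
2^T\Pr(\mathcal A_T)\le2^{-T}e^{k\sqrt T}<1 .
$$
Fix a realization $(p_t,v^t)_{t\le T}$ with no successful $y$.

Suppose that every subsequence of $(F_{v^t})$ had a signing with all prefix sums of norm at most $H$. Following [6], we could round any dyadic vector in $[0,1]^T$ one digit at a time. At digit $\ell$, we move the odd multiples of $2^{-\ell}$ by $\pm2^{-\ell}$ according to such a signing. Every prefix error would be at most $\sum_{\ell\ge1}2^{-\ell}H=H$. Dyadic vectors are dense and $\{0,1\}^T$ is finite, so some $y$ would be successful for our $p$.

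This contradiction shows that some subsequence has no such signing. Put $f_t=c_0F_{v^t}$ on that subsequence and $f_t=0$ elsewhere. □

### 5.3. Proofs of the Limits

*Proof of Theorem 2.* Use the plan with $p_1^t=p_2^t=\frac12$, with $m-1$ further coordinates equal to $1$, and with the rest equal to $0$. Put $\varepsilon_t=1$ if $1\in I_t$ and $\varepsilon_t=-1$ otherwise. Given $f_t\in\mathcal H_0$, the patterns $\xi_t=(1+f_t)/2$ are admissible, and
$$
E_1^t(x)-E_1^t(0)=\tfrac14\sum_{s\le t}\varepsilon_sf_s(x).
$$
Hence $D\ge\Delta/8$, where $\Delta=\max_t\|\sum_{s\le t}\varepsilon_sf_s\|_\infty$.

For the violation with $M=2$, use instead $\xi_t(x)=\frac12+c\big(f_t(3x)+f_t(3x-(2,0,\dots,0))\big)$ with a small constant $c$. Take $u_1=\frac12+h(x_1)$ and $u_2=\frac12-h(x_1)$. Here $h$ is smooth with $|h|\le\frac14$, equals $\frac14$ on $[0,\frac13]$, and equals $-\frac14$ on $[\frac23,1]$.

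The plan is feasible for $\rho=\frac12$. The sum defining $V$ equals $-h(x_1)\sum_{s\le t}\varepsilon_s\xi_s(x)$. The two small cubes carry identical traffic and opposite signs of $h$. Comparing with the value at $x=0$ gives $V\ge c\Delta/8$. It remains to bound $\Delta$ in each case.

(a) Apply Lemma 5.

(b) We use the guessing argument of [9]. Fix two nonzero bumps in $\mathcal H_0$ with disjoint supports. Let $f_t$ be their combination with coefficients given by a unit vector $w_t\in\mathbb R^2$.

Split time into blocks of length $n=\lfloor\frac12\log_2T\rfloor$, and draw independent fair signs $\kappa_t$. Choose $w_t$ orthogonal to the sum of $\kappa_sw_s$ over the earlier slots of its block. An online rule chooses $\varepsilon_t$ before seeing anything that depends on $\kappa_t$. The events $\varepsilon_t=\kappa_t$ are therefore independent, each with probability $\frac12$.

With probability $1-(1-2^{-n})^{\lfloor T/n\rfloor}\ge\frac12$, these events hold throughout some block. The sum of $\varepsilon_tw_t$ over that block has norm $\sqrt n$, so $\Delta\ge c\sqrt n$. Averaging over $\kappa$ gives a fixed input.

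(c) Take a power of two $n\in(T/2,T]$ and an $n\times n$ Hadamard matrix. Place $n$ disjoint smooth bumps of width $cn^{-1/d}$ and height $c'n^{-\alpha/d}$, with $c'$ small enough that every signed sum of them lies in $\mathcal H_0$. Let row $t$ supply the signs of $f_t$, and put $f_t=0$ for $t>n$.

Any signed sum of the rows has squared Euclidean norm $n^2$, so one coordinate has size at least $\sqrt n$. Hence $\Delta\ge c'n^{1/2-\alpha/d}$. □

*Proof of Theorem 3.* For the lower bound, run the rule on the plans $(p_t,1-p_t)$ and patterns $(1+c_0F_{v^t})/2$, with $(p_t,v^t)$ random as in the proof of Lemma 5. Put $y_t=\mathbb 1(1\in I_t)$ and $a^t=\sum_{s\le t}(y_s-p_s)v^s$. Then $\|E_1^t\|_\infty\ge\frac{c_0}4\|F_{a^t}\|_\infty$.

Condition on the past and on the rule's random seed, and let $Z=\Phi(a^t)-\Phi(a^{t-1})$. Lemma 3(ii) always gives
$$
\mathbb EZ\ge-\mathbb E\Big|\sum_R\ell_Rv^t_R\Big|\ge-2G .
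$$
If $\|F_{a^{t-1}}\|_\infty\le H$, bound $e^{-Z/G}$ by the sum of its values for $y_t=0$ and $y_t=1$. Lemma 4 gives $\mathbb Ee^{-Z/G}\le\frac12$, so $\mathbb EZ\ge G\ln2$ by Jensen's inequality.

Suppose that $\mathbb E\|F_{a^t}\|_\infty\le H/10$ for all $t\le T$. By Markov's inequality, each slot has unconditional expected increment at least $G(0.9\ln2-0.2)\ge0.4G$. Lemma 3(i) then gives
$$
0.4\,GT\le\mathbb E\Phi(a^T)\le\sqrt TH/10,
$$
which is false for large $T$. So some fixed $t$ has $\mathbb E\|F_{a^t}\|_\infty>H/10$. Set the traffic to zero after that slot. The first $t$ decisions are unchanged, and now $E_1^T=E_1^t$. Averaging gives a fixed input.

For the upper bound we use the partial coloring theorem of Lovett and Meka [19], rescaled and with its tolerance sent to zero by compactness. Let $q\in[0,1]^n$, let $w_\lambda\in\mathbb R^n$ be finitely many vectors, and let $\kappa_\lambda\ge0$ satisfy $\sum_\lambda e^{-\kappa_\lambda^2/16}\le n/16$. Then some $q'\in[0,1]^n$ has at least $n/2$ integral coordinates and satisfies $|\langle q'-q,w_\lambda\rangle|\le\kappa_\lambda\|w_\lambda\|_2$ for all $\lambda$.

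Start from $q=(p_1^t)_{t\le T}$. By (2), wavelet levels above $(\log_2T)/\alpha$ contribute $O(1)$ to the final error, so we ignore them. When $n$ slots remain fractional, let $w_\lambda$ list $c_\lambda(\xi_t)$ over those slots. At level $j$ we have $\|w_\lambda\|_2\le C\sqrt n\,2^{-jd/2}$.

Put $j_0=\lfloor(\log_2n)/d\rfloor-C_1$, which may be negative, and $\kappa_\lambda=C_2\sqrt{(j-j_0)^+}$. For a large integer $C_1$, the levels $j\le j_0$ contribute at most $n/32$ to $\sum_\lambda e^{-\kappa_\lambda^2/16}$. For large $C_2$, so do the remaining levels. One application thus halves the number of fractional slots and adds error at most
$$
C\sum_{j>j_0}\sqrt{j-j_0}\,\sqrt n\,2^{-jd/2}\le C .
$$
After at most $1+\log_2T$ applications, every slot is integral. □

## 6. Concluding Remarks

For Hölder traffic with $\alpha\ge d/2$ and inputs fixed in advance, a fractional beam plan can be delivered to every vehicle type with polylogarithmic drift. For $M\le T$, PBR attains the optimal order, which at $\alpha=d/2$ depends on the parity of $d$.

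Three questions remain open here. For $\alpha<d/2$, our bounds differ by a factor $\sqrt{\log T}$. For a single deadline at critical smoothness, we do not know whether the offline bound $O(\log T)$ is tight. Finally, the marginals of PBR are exact unconditionally but need not be exact given the past, and our analysis excludes plans that react to earlier beam choices. We therefore claim no new regret bound for BPG, and combining this rounding with bandit feedback requires further work.
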